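\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,left=1.1in,right=1.1in,top=1in,bottom=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\balpha}{\boldsymbol\alpha}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Kriging under Gaussian Input Error:\\
A Short Proof of the First-Order Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the criterion of \citet{rahman2026} for when small Gaussian input errors lower the mean squared error (MSE) of kriging adjusted for location error (KALE). The criterion expresses the derivative of the MSE at zero input-error variance through the kriging weights and the Laplacian of the covariance function. Our proof rests on two observations. First, the Taylor remainder of a covariance function, divided by the squared increment, is bounded on the whole space, so no truncation or tail estimate is needed. Second, the change in MSE is exactly the change in the joint covariance matrix of target and data, paired with the old and the new weights. Hence there is no error term to estimate, and no eigenvalue bound or convergence rate is needed. The proof uses only the original assumptions. It also applies to anisotropic covariances and to dependent, non-Gaussian input errors with mean zero and finite variance.
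\end{abstract}

\section{Introduction}

Gaussian process (GP) regression predicts an unobserved value of a random function from its covariances with the observed values. These covariances depend on the inputs, such as locations or times, at which the observations were made. When the recorded inputs are inexact, both the best weights and the accuracy of the prediction change. \citet{cressie2003} handled this by averaging the covariances over the input errors. The resulting best linear predictor is called kriging adjusted for location error (KALE).

Input error has since been studied from several directions. For example, \citet{girard2004} used second-order Taylor expansions to approximate GP models with uncertain inputs, and \citet{wang2020} bounded the mean squared error (MSE) of KALE as the design becomes dense. More recently, \citet[Proposition~1]{offen2026} expanded the first two moments of the exact posterior in the input-error variance, assuming bounded derivatives up to order four.

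Input error can also help. For one observation and a squared-exponential covariance, \citet[Proposition~3.2]{cervone2015} determined when the KALE MSE can fall below its error-free value. \citet[Theorem~1]{rahman2026} then found the derivative of the MSE at zero input-error variance for any finite design, with or without observation noise. Their proof, the only one we know of, passes through four lemmas. The first two expand the covariances by truncating the Gaussian error and estimating the effect of the truncation on each Taylor term. The third controls the inverse covariance matrix by Weyl's inequality. The fourth splits the change in MSE into three terms, one of which is then bounded using a convergence rate for the weights.

In this article, we prove the same theorem in two short steps. Like \citet{rahman2026}, we treat the covariances first and the MSE second, but we replace the argument at each stage. Both replacements adapt classical ideas. Writing a Taylor remainder as the squared increment times a bounded function is the device in the usual proof of Voronovskaya's theorem on Bernstein polynomials \citep{lorentz1953}. Pairing a perturbation with the solutions of both the old and the new problem is the idea of the integral Hellmann--Feynman theorem \citep{parr1964}; we apply it to the augmented normal equations of linear prediction \citep[see, e.g.,][]{hayes1996}. The criterion is due to Rahman and Taskin. Our contribution is the proof, together with the extension to general input errors that it yields.

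\section{Preliminaries}

\subsection{Notation}

We mostly follow the notation of \citet{rahman2026}, but write the covariance as a function of the lag and abbreviate the input-error variance $\sigma_u^2$ to $v$. Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|_2$ and $\|\cdot\|_F$ be the Euclidean and Frobenius norms. The gradient, Hessian and Laplacian of $c$ are $\nabla c$, $\mathbf H_c$ and $\nabla^2c=\tr\mathbf H_c$. Derivatives in $v$ at $v=0$ are one-sided and are marked by a prime.

\subsection{Observation model}

Consider a centered GP $f$ on $\mathbb R^p$ whose covariance $\operatorname{Cov}\{f(s),f(t)\}=c(s-t)$ is stationary and isotropic, with $c(0)=\tau^2$. Like every stationary covariance, $c$ is even and satisfies $|c|\le\tau^2$. As the model presupposes, $c$ is Borel measurable. At nominal inputs $s_1,\dots,s_n$, which need not be distinct, we observe
\begin{equation*}
y_i=f(s_i+\sqrt v\,Z_i)+\epsilon_i,\qquad i\in[n].
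\end{equation*}
Here the $Z_i$ are independent $N_p(\mathbf 0,\mathbf I_p)$ vectors, and the $\epsilon_i$ are independent and centered with variance $\eta\tau^2$, where $\eta\ge0$. The three objects $f$, $(Z_i)$ and $(\epsilon_i)$ are independent.

\subsection{The KALE predictor and its MSE}

The target is $f(s^*)$. We give it the index $0$ by setting $s_0=s^*$, $Z_0=\mathbf 0$ and $y_0=f(s^*)$, and we partition the covariance matrix of $(y_0,y_1,\dots,y_n)$ as
\begin{equation*}
\bSigma(v)=
\begin{pmatrix}
\tau^2&\mathbf k^*(v)^\top\\
\mathbf k^*(v)&\mathbf K_\eta(v)
\end{pmatrix}.
\end{equation*}
Conditioning on the input errors shows that the diagonal entries are $\tau^2$ and $(1+\eta)\tau^2$, whatever the value of $v$, and that
\begin{equation}
\label{eq:entries}
[\bSigma(v)]_{ij}
=\mathbb E\bigl[c\bigl(s_i-s_j+\sqrt v\,(Z_i-Z_j)\bigr)\bigr],
\qquad 0\le i,j\le n,\quad i\ne j.
\end{equation}
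When $\mathbf K_\eta(v)$ is invertible, KALE applies the weights $\mathbf K_\eta(v)^{-1}\mathbf k^*(v)$ to $y_1,\dots,y_n$ and has MSE
\begin{equation}
\label{eq:mse}
M_{n,\eta}(v)=\tau^2-\mathbf k^*(v)^\top\mathbf K_\eta(v)^{-1}\mathbf k^*(v).
\end{equation}

\section{Main result}

We work under the two assumptions of \citet{rahman2026}.
\begin{itemize}
\item[(G1)] Each lag $s^*-s_i$, $i\in[n]$, and each lag $s_i-s_j$, with $i\ne j$ in $[n]$, has a neighborhood on which $c$ is of class $C^2$.
\item[(G2)] The matrix $\mathbf K_\eta(0)$ is positive definite.
\end{itemize}

\begin{theorem}[Exact local criterion; \citealp{rahman2026}]
\label{thm:main}
Assume \textnormal{(G1)} and \textnormal{(G2)}, and put $\balpha=\mathbf K_\eta(0)^{-1}\mathbf k^*(0)$ and
\begin{equation*}
\Lambda=\sum_{i\in[n]}\alpha_i\nabla^2c(s^*-s_i)
-\sum_{\substack{i,j\in[n]\\ i\ne j}}\alpha_i\alpha_j\nabla^2c(s_i-s_j).
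\end{equation*}
Then $M_{n,\eta}'(0)=-\Lambda$, that is,
\begin{equation*}
M_{n,\eta}(v)=M_{n,\eta}(0)-\Lambda v+o(v)\qquad\text{as }v\downarrow0.
\end{equation*}
In particular, for all $v$ in some interval $(0,\delta)$, we have $M_{n,\eta}(v)<M_{n,\eta}(0)$ if $\Lambda>0$, and $M_{n,\eta}(v)>M_{n,\eta}(0)$ if $\Lambda<0$.
\end{theorem}

If $\Lambda=0$, either inequality can hold; Section~\ref{sec:example} gives an example of each.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: the covariances.}
Fix $0\le i<j\le n$, and let $h=s_i-s_j$ and $X=Z_i-Z_j$. Define $\rho$ on all of $\mathbb R^p$ by $\rho(\mathbf 0)=0$ and
\begin{equation}
\label{eq:taylor}
c(h+x)=c(h)+\nabla c(h)^\top x+\tfrac12x^\top\mathbf H_c(h)x+\|x\|_2^2\,\rho(x).
\end{equation}
By (G1) and Taylor's theorem, $\rho(x)\to0$ as $x\to\mathbf 0$, so $\rho$ is bounded on some ball $\|x\|_2<r$. Outside that ball, $|c|\le\tau^2$ gives $|\rho|\le2\tau^2/r^2+\|\nabla c(h)\|_2/r+\|\mathbf H_c(h)\|_F$. Thus $\rho$ is bounded everywhere.

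Put $x=\sqrt v\,X$ in \eqref{eq:taylor} and take expectations. By \eqref{eq:entries} and $\mathbb E X=\mathbf 0$,
\begin{equation}
\label{eq:quotient}
\frac{[\bSigma(v)-\bSigma(0)]_{ij}}{v}
=\tfrac12\tr\{\mathbf H_c(h)\Var(X)\}
+\mathbb E\bigl[\|X\|_2^2\,\rho(\sqrt v\,X)\bigr].
\end{equation}
As $v\downarrow0$, the last term tends to zero by dominated convergence, with dominating variable $\|X\|_2^2\sup|\rho|$. Moreover, $\Var(X)$ is $\mathbf I_p$ if $i=0$ and $2\mathbf I_p$ otherwise. Hence $\bSigma'(0)$ exists. It is symmetric with zero diagonal, and
\begin{equation}
\label{eq:derivative}
[\bSigma'(0)]_{0j}=\tfrac12\nabla^2c(s^*-s_j)\quad(j\in[n]),
\qquad
[\bSigma'(0)]_{ij}=\nabla^2c(s_i-s_j)\quad(i\ne j\text{ in }[n]).
\end{equation}

\medskip\noindent
\emph{Step 2: the MSE.}
By Step 1, $\bSigma(v)\to\bSigma(0)$. By (G2) and Cramer's rule, $\mathbf K_\eta(v)$ is therefore invertible for small $v$, and
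\begin{equation*}
\mathbf b(v):=\begin{pmatrix}1\\-\mathbf K_\eta(v)^{-1}\mathbf k^*(v)\end{pmatrix}
\longrightarrow
\mathbf b(0)=\begin{pmatrix}1\\-\balpha\end{pmatrix}.
\end{equation*}
Block multiplication and \eqref{eq:mse} give $\bSigma(v)\mathbf b(v)=(M_{n,\eta}(v),0,\dots,0)^\top$. Transposing the case $v=0$ gives $\mathbf b(0)^\top\bSigma(0)=(M_{n,\eta}(0),0,\dots,0)$. Since $\mathbf b(0)$ and $\mathbf b(v)$ both have leading entry $1$,
\begin{equation}
\label{eq:identity}
M_{n,\eta}(v)-M_{n,\eta}(0)=\mathbf b(0)^\top\{\bSigma(v)-\bSigma(0)\}\,\mathbf b(v).
\end{equation}
Divide by $v$ and let $v\downarrow0$. By \eqref{eq:derivative},
\begin{equation*}
\frac{M_{n,\eta}(v)-M_{n,\eta}(0)}{v}
\longrightarrow\mathbf b(0)^\top\bSigma'(0)\,\mathbf b(0)=-\Lambda.
\end{equation*}
If $\Lambda\ne0$, the quotient has the sign of $-\Lambda$ for all small $v>0$, which gives the two inequalities.\qed

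\begin{remark}
When $\bSigma(0)$ and $\bSigma(v)$ are invertible, \eqref{eq:identity} is the $(0,0)$ entry of the familiar identity $\bSigma(0)^{-1}-\bSigma(v)^{-1}=\bSigma(0)^{-1}\{\bSigma(v)-\bSigma(0)\}\bSigma(v)^{-1}$, multiplied by $M_{n,\eta}(0)M_{n,\eta}(v)$. The derivation above never inverts $\bSigma$, so it also covers the case $M_{n,\eta}(0)=0$.
\end{remark}

\subsection{General input errors}

The proof did not use isotropy, and it used the law of the $Z_i$ only through the first two moments. It therefore gives the following extension.

\begin{corollary}[Dependent and non-Gaussian errors]
\label{cor:general}
Let $c$ be stationary, not necessarily isotropic, and twice differentiable at each lag in \textnormal{(G1)}. Let $(Z_1,\dots,Z_n)$ have any fixed joint law with mean zero and finite second moments, and keep the rest of the model. Under \textnormal{(G2)}, with $b_0=1$ and $b_i=-\alpha_i$ for $i\in[n]$,
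\begin{equation*}
M_{n,\eta}'(0)=\sum_{0\le i<j\le n}b_ib_j\tr\{\mathbf H_c(s_i-s_j)\Var(Z_i-Z_j)\}.
\end{equation*}
In particular, the conclusion of Theorem~\ref{thm:main} holds with the same $\Lambda$ whenever $Z_1,\dots,Z_n$ are uncorrelated and each has covariance matrix $\mathbf I_p$.
\end{corollary}

\begin{proof}
The diagonal of $\bSigma(v)$ is still constant, and \eqref{eq:entries} still holds. Taylor's theorem with the Peano remainder gives $\rho(x)\to0$ whenever $c$ is twice differentiable at $h$. Hence \eqref{eq:quotient} again converges to its first term on the right. Step 2 is unchanged and gives $M_{n,\eta}'(0)=2\sum_{0\le i<j\le n}b_ib_j[\bSigma'(0)]_{ij}$.
\end{proof}

\section{Example: A vanishing first-order coefficient}
\label{sec:example}

\citet{rahman2026} note that their criterion gives no answer when $\Lambda=0$. Two examples confirm that the MSE can then move in either direction. In both, $n=p=\tau^2=1$ and $\eta=0$, so (G2) holds and $M_{1,0}(v)=1-k^*(v)^2$.

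First, take $c(h)=e^{-h^2}$ and $s^*-s_1=1/\sqrt2$, the boundary case of \citet[Proposition~3.2]{cervone2015}. Since $c''(h)=(4h^2-2)e^{-h^2}$ vanishes at this lag, $\Lambda=0$. A Gaussian integral gives $k^*(v)^2=te^{-t}$ with $t=1/(1+2v)$. As $te^{-t}$ is strictly increasing on $(0,1]$, we have $M_{1,0}(v)>M_{1,0}(0)$ for every $v>0$.

Second, take the triangular covariance $c(h)=\max\{1-|h|,0\}$ and $s^*-s_1=2$. Since $c$ vanishes near this lag, (G1) holds and $k^*(0)=\Lambda=0$. For $v>0$, however, $k^*(v)=\mathbb E[c(2+\sqrt v\,Z_1)]>0$, so $M_{1,0}(v)<1=M_{1,0}(0)$.

\section{Discussion}

We proved the first-order criterion from Taylor's theorem, dominated convergence and the continuity of matrix inversion. The first two also appear in the original proof. The saving lies in the estimates that surround them there.

In Step 1, the expansion \eqref{eq:taylor} holds on all of $\mathbb R^p$, so its polynomial part is integrated exactly. This removes the truncation event, the integral remainder, the symmetry argument and the fourth-moment tail bounds of \citet[Lemma~1]{rahman2026}. It is also why finite variance suffices in Corollary~\ref{cor:general}.

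In Step 2, we put the old weights on one side of $\bSigma(v)-\bSigma(0)$ and the new weights on the other. The decomposition of \citet[Lemma~4]{rahman2026} amounts to putting the old weights on both sides. That leaves a quadratic error term, which they control through the spectral bounds of their Lemma~3 and an $O(v)$ rate for the weights. Identity \eqref{eq:identity} has no such term. The weights need only converge, and neither they nor the inverse matrix are differentiated.

Like the original result, ours is local and assumes known covariance parameters. It does not give an explicit value of $\delta$. Since \eqref{eq:identity} is exact for every $v$ at which $\mathbf K_\eta(v)$ is invertible, it may be a useful starting point for finding one.

\section*{Declaration of generative AI use}

This article was written by Claude, an AI model developed by Anthropic.

\end{document}
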